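# Spectra and gaps of connected graphs of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sequences are Laplacian spectra of connected graphs of bounded degree, up to a constant factor in each eigenvalue and with no shift of the indices. The criterion is an explicit system of inequalities. It holds for the eigenvalues, truncated at 1, of every connected graph with edge weights at least 1. Conversely, every sequence of $n-1$ numbers in $(0,1]$ that satisfies it is within a constant factor, term by term, of the positive spectrum of a connected $n$-vertex graph of maximum degree at most 3. One consequence is that spectral gaps have a multiplicative cost. In a connected graph of bounded degree, each large ratio $\lambda_{j+1}/\lambda_j$ with $j\ge k$ improves the classical bound $\lambda_k\ge ck^2/n^2$ by a factor proportional to that ratio.

## 1. Basic notations

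Throughout, $G=(V,E)$ is a connected graph on $n\ge2$ vertices with edge weights $w_e\ge1$. An *ordinary* graph is simple and has all weights equal to 1. The Laplacian of $G$ is the matrix of the quadratic form $\sum_{e=uv}w_e(f(u)-f(v))^2$. Its eigenvalues are
$$0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1},$$
with orthonormal eigenvectors $u_0,\dots,u_{n-1}$. We write $N_G(t)$ for the number of eigenvalues in $(0,t]$.

Bolla and Tusnády [1] asked what a gap in the spectrum implies by itself. For the normalized Laplacian they showed that a large ratio $\lambda_2/\lambda_1$ forces the first nontrivial eigenvector to be nearly two-valued. We study the underlying question of which patterns of gaps, and indeed which spectra, can occur.

If arbitrarily small weights are allowed, every strictly increasing positive sequence is the spectrum of a weighted complete graph (see [2]). Ordinary graphs are more rigid. Fiedler [5] and Friedman [6] proved $\lambda_k\ge ck^2/n^2$, for $k=1$ and for all $k$ respectively; see [10] for the normalized Laplacian. For bounded degrees, the improved Cheeger inequality of Kwok, Lau, Lee, Oveis Gharan and Trevisan [9] gives $\lambda_1\ge c\sqrt{\lambda_k}/(kn)$. This is the closest earlier restriction of the kind studied here. Kollár and Sarnak [8] studied the fixed sets that the spectra of large cubic graphs can avoid. Our criterion is both necessary and sufficient, and it concerns every individual eigenvalue at every scale.

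We regard $G$ as a metric graph $\Gamma$ in which the edge $e$ is an interval of length $1/w_e$. For a Lipschitz function $f$ on $\Gamma$ put
$$\mathcal E(f)=\int_\Gamma f'^2,\qquad \|f\|^2=\sum_{v\in V}f(v)^2 .$$
Functions on $V$ are extended linearly along the edges. This extension minimizes $\mathcal E$, and the minimum is the Laplacian form. The min-max principle therefore gives the following fact.

(1.1) If $m$ functions satisfy $\mathcal E(f)<t\|f\|^2$ and their sets $\{f\ne0\}$ are disjoint, then $m\le N_G(t)+1$.

The letters $c,C$ denote positive constants whose values may change. They depend only on the parameter $A$ or $B$ when one is present, and are absolute otherwise.

## 2. Admissible sequences

Let $0<a_1\le\dots\le a_{n-1}\le1$ and $A\ge1$. For $0<t\le1$ put
$$N(t)=\#\{j: a_j\le t\},\qquad q(t)=N(t)/\sqrt t .$$

**Definition 2.1.** A subsequence of $(a_j)$ with counting function $Y$ is *path-like from $t$* if
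$$Y(s')\le A\sqrt{s'/s}\;Y(s)\qquad(t\le s\le s'\le1).$$
The largest number of terms of such a subsequence is denoted by $P(t)$.

Thus, beyond $t$, the subsequence never grows much faster than the spectrum of a path. Clearly $N(t)\le P(t)\le Aq(t)$.

**Definition 2.2.** The sequence $(a_j)$ is *$A$-admissible* if
$$\sum_{i=1}^{r}q(s_i)^2\le A\Big(\sum_{i=1}^{r-1}q(t_i)^2+nP(t_r)\Big)\tag{2.1}$$
for every $r\ge1$ and all $0<s_1\le t_1\le s_2\le\dots\le s_r\le t_r\le1$.

**Theorem 2.3.** *For every $B\ge1$ there is an $A$ with the following property. If $G$ is a connected graph on $n$ vertices with edge weights at least 1, and*
$$a_j/B\le\min(\lambda_j,1)\le Ba_j\qquad(1\le j<n),\tag{2.2}$$
*then $(a_j)$ is $A$-admissible.*

**Theorem 2.4.** *For every $A\ge1$ there is a $B$ with the following property. If $(a_j)$ is $A$-admissible, then some connected ordinary graph on $n$ vertices, with maximum degree at most 3, satisfies*
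$$a_j/B\le\lambda_j\le Ba_j\qquad(1\le j<n).$$

For ordinary graphs of bounded degree, truncating at 1 or normalizing the Laplacian changes each eigenvalue by a bounded factor. So the two theorems characterize the spectra of such graphs for either Laplacian.

The meaning of (2.1) is as follows. A sharp rise of $q$ to the value $q(s)$ requires additional electrical resistance in the graph, of total amount about $q(s)^2/n$ (Section 3). This resistance then produces a path-like sequence of higher eigenvalues (Section 4). The second effect depends on how many eigenvalues lie in each interval. It cannot be read from the order of magnitude of $N$, as Example 6.3 shows.

Several of our tools are borrowed. Test functions made by composing a representation with a Lipschitz map appear in [1] and [9]. The minimization in Section 3 is a problem of discrete extremal length [3], and we treat it by uncrossing [4]. The functional $F_z$ below is the variational form of the Ermakov–Pinney equation [12]. The facts on electrical networks can be found in [11].

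## 3. Representations in trees

A set $U\subset V$ *splits* $S\subset V$ if both $U$ and its complement meet $S$. Write $\partial U$ for the set of edges leaving $U$. Let $\mathcal K(S)$ be the convex set of functions $\eta\ge0$ on $E$ such that $\eta(\partial U)\ge1$ whenever $U$ splits $S$. We view $\eta$ as a function on $\Gamma$ and put $|\eta|^2=\int_\Gamma\eta^2$.

Let $\eta_S$ be the element of $\mathcal K(S)$ of least norm, and let $\Lambda(S)=|\eta_S|^2$. If $S\subset\tilde S$, then $\mathcal K(\tilde S)\subset\mathcal K(S)$, so
$$|\eta_{\tilde S}-\eta_S|^2\le\Lambda(\tilde S)-\Lambda(S).\tag{3.1}$$

A *branch* of a tree is a maximal path whose inner nodes have degree 2.

**Lemma 3.1.** *Let $|S|\ge2$ and $\eta=\eta_S$. There are a metric tree $T$, of total length $\Lambda(S)$ and with at most $2|S|$ branches, and a continuous surjection $\pi:\Gamma\to T$ with the following properties. The map $\pi$ has speed $\eta_e$ on the edge $e$. Each branch $J$ has a random lift $\gamma:J\to\Gamma$ which uses any piece of an edge $e$ lying over the interior of $J$ with probability $\eta_e$.*

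**Proof.** Minimize $|\eta|^2$ subject to the cut constraints alone. The Lagrange conditions give numbers $y_U\ge0$ such that
$$\eta_e/w_e=\sum_{U:\,e\in\partial U}y_U .$$
Here $y_U>0$ only if $U$ splits $S$ and is *tight*, that is, $\eta(\partial U)=1$. Hence the minimizer is nonnegative, it equals $\eta_S$, and $\sum y_U=\Lambda(S)$.

Identify complementary sets, and choose such a $y$ minimizing $\sum y_U|U||V\setminus U|$. Suppose two sets $U,U'$ in its support cross, meaning that they divide $V$ into four nonempty parts. After complementing $U'$ if necessary, both $U\cap U'$ and $U\cup U'$ split $S$. We have
$$\eta(\partial(U\cap U'))+\eta(\partial(U\cup U'))=2-2\eta(U\setminus U',U'\setminus U),$$
and $\eta>0$ on $\partial U$. So both sets are tight, and no edge joins $U\setminus U'$ to $U'\setminus U$. Moving some weight from $U,U'$ to $U\cap U',U\cup U'$ now preserves the Lagrange conditions and decreases the minimized sum. This is a contradiction.

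The support is therefore cross-free. By [4], there are a tree $T$ and a map $\pi$ from $V$ to its nodes such that these cuts are exactly the ones induced by the edges of $T$. Give the edge belonging to $U$ the length $y_U$, and extend $\pi$ along geodesics at constant speed. The speed on $e$ is then $\eta_e$. Each leaf is the image of a point of $S$, which bounds the number of branches.

Consider a node of degree 2, with adjacent cuts $U\subset U'$. The function $\eta$ vanishes on edges inside $U'\setminus U$. For $v\in U'\setminus U$, the constraint for $U\cup\{v\}$ gives $\eta(v,V\setminus U')\ge\eta(v,U)$. The differences sum to $\eta(\partial U')-\eta(\partial U)=0$, so all of them vanish. Thus $\eta$ is a unit flow along each branch, and its decomposition into paths gives $\gamma$. □

Let $\Gamma_J$ be the preimage of the interior of $J$. For $\varphi\ge0$ and Lipschitz $g$, the lemma gives
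$$\int_{\Gamma_J}\varphi\,\eta^2=\mathbb E\int_J\varphi\circ\gamma,\qquad \mathbb E\int_J(g\circ\gamma)'^2\le\int_{\Gamma_J}g'^2.\tag{3.2}$$
Outside the sets $\Gamma_J$ we have $\eta=0$ almost everywhere.

For $z>0$ and a positive Lipschitz function $g$, define
$$F_z(\eta,g)=z\|g\|^2+\mathcal E(g)+\int_\Gamma\frac{\eta^2}{g^2},\qquad H_z(\eta)=z^{-1/2}\inf_gF_z(\eta,g).$$
For $D\ge1$ we have $F_{D^2z}(\eta,g/\sqrt D)\le DF_z(\eta,g)$. Hence $H_z(\eta)$ is nonincreasing in $z$. For a constant $b>0$, the Cauchy–Schwarz inequality gives
$$F_z\big(\tilde\eta,\sqrt{g^2+b}\big)\le F_z(\eta,g)+znb+|\tilde\eta-\eta|^2/b.\tag{3.3}$$
Optimizing $b$, we obtain
$$H_z(\tilde\eta)\le H_z(\eta)+2\sqrt n\,|\tilde\eta-\eta|.\tag{3.4}$$

**Lemma 3.2.** *Let $j\ge1$ and $\lambda_j\le s$. Every $S\subset V$ is contained in a set $\tilde S$ such that $2\le|\tilde S|\le|S|+2j$ and*
$$j/\sqrt s\le240\big(H_s(\eta_S)+\sqrt n\,|\eta_{\tilde S}-\eta_S|\big).$$

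**Proof.** Put $\Phi=\sqrt sH_s(\eta_S)$. Choose $g_0$ with $F_s(\eta_S,g_0)\le\Phi+j/240$, and let $g^2=g_0^2+j/(240sn)$.

The vectors $x_v=(u_0(v),\dots,u_j(v))$ satisfy $\sum_v x_vx_v^{\mathrm T}=I$. Put $p=\lceil j/2\rceil+1$. Choose a set $S^*$ of $p$ vertices maximizing the volume spanned by the vectors $x_v/g(v)$, and let $\tilde S=S\cup S^*$.

Fix $v\in S^*$. The span of the other chosen vectors has codimension at least $p/2$. So the squared distances of all the $x_u$ from it sum to at least $p/2$. By maximality of the volume, the squared distance of $x_v$ is at least $pg(v)^2/(2\|g\|^2)$. Hence some combination $f$ of $u_0,\dots,u_j$ equals 1 at $v$, vanishes on the rest of $S^*$, and has $\|f\|^2\le2\|g\|^2/(pg(v)^2)$. The harmonic extension $h_v$ of these values on $S^*$ therefore satisfies
$$g(v)^2\mathcal E(h_v)\le2s\|g\|^2/p .$$

Put $\psi_v=\big(2h_v-1-\log_+(g/g(v))\big)_+$. Since $h_v\ge0$ and $\sum_v h_v=1$, the sets $\Omega_v=\{\psi_v>0\}$ are disjoint. On $\Omega_v$ we have $g\le\mathrm e\,g(v)$. The superlevel sets of $\psi_v$ at heights between 0 and 1 split $\tilde S$. So, for $\eta=\eta_{\tilde S}$,
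$$1\le\int_{\Omega_v}\eta|\psi_v'|\le\int_{\Omega_v}\Big(\frac{\eta^2}{g^2}+2\mathrm e^2g(v)^2h_v'^2+\frac{g'^2}2\Big).$$
Summing over $v$ gives $j\le2p\le60F_s(\eta,g)$. By (3.3),
$$j/2\le60\,\Phi+14400\,sn\,|\eta-\eta_S|^2/j,$$
and the assertion follows. □

**Lemma 3.3.** *There is an absolute constant $K\ge1$ such that, for $|S|\ge2$ and $t>0$,*
$$H_t(\eta_S)\le\tfrac12H_{t/K}(\eta_S)+C\,(N_G(t)+|S|)/\sqrt t .$$

**Proof.** Let $D\ge1$ be a parameter, and put $\eta=\eta_S$, $z=t/D^4$ and $m=N_G(t)+|S|$. Fix $g$ and write $F=F_z(\eta,g)$. Constants do not depend on $D$ until it is chosen at the end.

Let $\delta(x)$ be the distance from $\pi(x)$ to the nearest end of a branch. Put
$$\rho=g^2/D,\qquad\sigma=(\eta+|\rho'|)/\rho,\qquad\theta=\min\big(1,(\delta/\rho-1)_+\big).$$
Then $|\theta'|\le2\sigma$ and $g\sigma=D\eta/g+2|g'|$.

A positive Lipschitz function $h$ on an interval $[0,\ell]$ satisfies
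$$\int_{\{y\le2h(y)^2/D\}}h^{-2}\le\frac{32}D+\frac{64}{D^2}\int h'^2 .$$
Indeed, the part where $h(0)/2\le h\le2h(0)$ contributes at most $32/D$. On the remaining part, $h^{-2}\le16(h-h(0))^2/(Dy)^2$, and Hardy's inequality applies. Use this for $h=g\circ\gamma$, starting from both ends of every branch. By (3.2),
$$\int_{\{\theta<1\}}\eta^2/g^2\le C(|S|/D+F/D^2).\tag{3.5}$$

Identify a branch $J$ with a real interval. Then $(\pi,\rho)$ maps $\Gamma_J$ to the hyperbolic upper half-plane with speed at most $\sigma$. Take a maximal 1-separated set in that plane. The unit balls about its points cover the plane. The balls of radius 2 fall into a bounded number of classes, each consisting of disjoint balls.

For a point $o$ of this set, let $\psi_o=\min(1,(2-\operatorname{dist}(\cdot,o))_+)$. Define $f_{J,o}=g\theta\,\psi_o(\pi,\rho)$ on $\Gamma_J$, and $f_{J,o}=0$ elsewhere. This function is Lipschitz, with $|f_{J,o}'|\le4g\sigma$. By bounded overlap,
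$$\sum_{J,o}\mathcal E(f_{J,o})\le CD^2F.$$
Call the pair $(J,o)$ *heavy* if $\mathcal E(f_{J,o})<t\|f_{J,o}\|^2$. By (1.1), there are at most $Cm$ heavy pairs.

On $\Gamma_J$ put $\chi=\theta\,(1-\max\psi_o(\pi,\rho))$. The maximum is over the heavy pairs $(J,o)$, and is 0 if there are none. Put $\chi=0$ elsewhere. At every vertex with $\chi>0$, we have $g\chi\le f_{J,o}$ for some pair that is not heavy. Hence
$$t\|g\chi\|^2\le CD^2F.\tag{3.6}$$
On the ball of radius 2 about $(y_0,\rho_0)$ we have $|y-y_0|\le C\rho_0$ and $\rho\ge c\rho_0$. By (3.2), its preimage contributes at most $C/D$ to $\int\eta^2/g^2$. Together with (3.5), this gives
$$\int_{\{\chi<1\}}\eta^2/g^2\le C(m/D+F/D^2).\tag{3.7}$$

Let $\tilde g=g(\chi+1/D)$. By (3.6), $D^2z\|\tilde g\|^2\le CF$. We have $|\chi'|\le3\sigma$, and $\chi'=0$ almost everywhere on $\{\chi=1\}$. So (3.7) bounds both $\mathcal E(\tilde g)$ and $\int\eta^2/\tilde g^2$ by $C(F+Dm)$. Taking the infimum over $g$,
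$$H_t(\eta)\le H_{D^2z}(\eta)\le(C/D)H_z(\eta)+Cm/\sqrt z .$$
Choose $D=2C$ and $K=D^4$. □

**Proposition 3.4.** *Assume (2.2), and let $s_i,t_i$ be as in Definition 2.2. There is a set $S$ with $|S|\le4N(t_r)$ such that*
$$\sum_{i\le r}q(s_i)^2\le C\Big(\sum_{i<r}q(t_i)^2+n\Lambda(S)+nN(t_r)\Big).$$

**Proof.** Discard the initial pairs $s_i,t_i$ with $N(s_i)=0$. Then apply the following two reductions, for $i<r$, as long as possible.

- If $t_i<2B^2Ks_i$, then $q(s_i)\le Cq(t_i)$. Delete $s_i$ and $t_i$.
- If $N(s_{i+1})<2N(s_i)$, then $q(s_{i+1})\le2q(t_i)$. Delete $t_i$ and $s_{i+1}$.

Finally, if the last $s_i$ is at least $1/B$, delete it, since its term is at most $BnN(t_r)$. If nothing remains, take $S=\emptyset$.

For the remaining points, $j=N(s_i)$ satisfies $\lambda_j\le Bs_i$. Start from $S_0=\emptyset$ and apply Lemma 3.2 successively, with $s=Bs_i$. This gives increasing sets $S_i$ with $|S_i|\le4N(s_i)$. Put
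$$d_i=\sqrt n\,|\eta_{S_i}-\eta_{S_{i-1}}|,\qquad x_0=0,\qquad x_i=H_{t_i/2B}(\eta_{S_i}).$$
Since $H_z$ is nonincreasing in $z$, Lemma 3.2 gives
$$q(s_i)\le C(x_{i-1}+d_i).$$
We have $N_G(t_i/2B)\le N(t_i)$. So for every $i$ except the last, Lemma 3.3 and (3.4) give
$$x_i\le\tfrac12x_{i-1}+d_i+Cq(t_i).$$
Over these indices it follows that $\sum x_i^2\le C\sum(d_i^2+q(t_i)^2)$. If $S$ is the last of the sets $S_i$, then $\sum d_i^2\le n\Lambda(S)$ by (3.1). □

## 4. Resistances and gaps

In this section, distances, balls and diameters in $\Gamma$ refer to the effective resistance metric
$$R(x,y)=\sup_f\,(f(x)-f(y))^2/\mathcal E(f).$$
Put $\mathcal E_z(f)=\mathcal E(f)+z\|f\|^2$. This is the energy in the network where every vertex is joined to a ground by a conductance $z$. Its Green function is
$$\mathcal G_z(x,y)=\mathcal G^*(x,y)+\sum_{j\ge0}\frac{u_j(x)u_j(y)}{\lambda_j+z}.\tag{4.1}$$
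Here $\mathcal G^*$ is the Green function for the functions vanishing on $V$, which does not depend on $z$.

The number $r_z(x)=\mathcal G_z(x,x)$ is the resistance from $x$ to the ground. The triangle inequality and Rayleigh monotonicity give $|r_z(x)-r_z(y)|\le R(x,y)$. Since $w_e\ge1$, we have $r_1\le2$.

The *$z$-cell* with centre $o$ is the closed ball of radius $r_z(o)/4$ about $o$.

**Lemma 4.1.** *Let $X\subset\Gamma$ be a finite $8\varepsilon$-separated set on which $r_t\le\varepsilon$. Then*

(a) $|X|\le2+2N_G(4t)$.

*Suppose also that $s\le t$, and that $X$ is covered by $k$ $s$-cells whose centres have $r_s\ge\rho$. Then*

(b) $|X|\le20k+2\big(N_G(4t)-N_G(s)\big)$,

(c) $|X|\le6k\varepsilon t/(\rho s)$.

**Proof.** We may assume that $X$ is nonempty. Let $L_z$ be the matrix of the form $\varphi\mapsto\min\{\mathcal E_z(f):f|_X=\varphi\}$. For $z>0$, its inverse is $\mathcal G_z$ restricted to $X$. The matrix $L_0$ is the Laplacian of a network on $X$ with conductances $c_{xy}$ and effective resistances $R(x,y)$. Foster's theorem states that $\sum c_{xy}R(x,y)=|X|-1$, the sum being over unordered pairs. By (4.1),
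$$\tau(z):=|X|-\operatorname{tr}(L_0L_z^{-1})=1+\sum_{j\ge1}\alpha_j\frac z{\lambda_j+z},$$
where
$$\alpha_j=\lambda_j^{-1}\sum c_{xy}(u_j(x)-u_j(y))^2\in[0,1].$$
Letting $z\to\infty$ shows that $\sum\alpha_j\le|X|$. Moreover,
$$\operatorname{tr}(L_0L_t^{-1})\le\sum c_{xy}\big(r_t(x)+r_t(y)\big)\le|X|/4,$$
so $\tau(t)\ge\frac34|X|$. The eigenvalues above $4t$ contribute at most $|X|/4$ to $\tau(t)$. This proves (a), and it also gives
$$|X|/2\le2\tau(s)+N_G(4t)-N_G(s).\tag{4.2}$$

The matrix $L_z$ is the sum of a Laplacian and a diagonal matrix $\operatorname{diag}(\kappa_x)$. Here $\kappa_x$ is the current leaving $x$ when $X$ is held at potential 1. By the maximum principle, the conductances of this Laplacian are at most $c_{xy}$. Hence $\operatorname{diag}(\kappa_x)-(L_z-L_0)$ is positive semidefinite, and
$$\tau(z)=\operatorname{tr}\big((L_z-L_0)L_z^{-1}\big)\le\sum_{x\in X}\kappa_xr_z(x).$$

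Let $Q$ be an $s$-cell with centre $o$. The function $f=\mathcal G_s(o,\cdot)/r_s(o)$ has $f(o)=1$ and $\mathcal E_s(f)=1/r_s(o)$, so $f\ge1/2$ on $Q$. By the maximum principle, $\kappa_x$ can only increase when other points are removed from $X$. For $z\ge s$ it follows that
$$\sum_{x\in X\cap Q}\kappa_x\le\mathcal E_z(\min(1,2f))\le\frac{4z}{s\,r_s(o)} .$$
Since $r_s\le\frac54r_s(o)$ on $Q$, we get $\tau(s)\le5k$, and (4.2) gives (b). We also get $\tau(t)\le4k\varepsilon t/(\rho s)$, which gives (c). □

Fix $S$ with $|S|\ge2$, and put $\Lambda=\Lambda(S)$. Let $\mathcal H_\delta(Q)$ be the infimum of $\sum\operatorname{diam}U_i$ over all covers of $Q$ by sets $U_i$ of diameter at most $\delta$. It is subadditive in $Q$ and nonincreasing in $\delta$. It is additive on sets at distance greater than $\delta$ from one another.

From now on in this section, $\rho$, $\rho_0$ and $\varepsilon$ range over the integer powers of 2. Define
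$$d_z(\rho)=\big(\Lambda-\mathcal H_{16\rho}(\{r_z>\rho\})\big)_+,\qquad\Theta(z)=\sum_\rho\frac{d_z(\rho)}{\sqrt\rho},\qquad M(z)=1+\frac{\Theta(z)^2}\Lambda .$$
The number $M(z)$ is a substitute for the number of $z$-cells needed to cover a set of length $\Lambda$.

**Lemma 4.2.** *For all $s$ and $\rho_0$ there is a set $Q$ with $\mathcal H_{\rho_0/16}(Q)\ge\Lambda-d_s(\rho_0)$ that is covered by*
$$k\le1+64\sum_{\rho\ge\rho_0}d_s(\rho)/\rho$$
*$s$-cells whose centres have $r_s>\rho_0$.*

**Proof.** Let $O_\rho$ be a maximal $\rho/4$-separated subset of $\{\rho<r_s\le2\rho\}$. The cells centred at its points cover that set. If $|O_\rho|\le16d_s(4\rho)/\rho$ for all $\rho\ge\rho_0$, take $Q=\{r_s>\rho_0\}$.

Otherwise, let $\rho$ be the largest value for which this inequality fails. Choose $\lceil16d_s(4\rho)/\rho\rceil$ points of $O_\rho$, and consider the closed balls of radius $\rho/16$ about them. If one of these balls is all of $\Gamma$, then one cell covers $\Gamma$, and $Q=\{r_s>\rho_0\}$ works again.

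If not, then by connectedness the distance from the centre maps each ball onto $[0,\rho/16]$. So each ball has $\mathcal H_{\rho_0/16}$ at least $\rho/16$. Let $Q$ be the union of these balls and $\{r_s>4\rho\}$. These pieces are at distance at least $\rho/8$ from one another, so $\mathcal H_{\rho_0/16}(Q)\ge\Lambda$. The chosen points and the sets $O_{\rho'}$ with $\rho'>\rho$ provide the required centres. □

**Proposition 4.3.** *We have $M(1)\ge\Lambda/2$ and, for $0<s\le t$,*
$$M(t)\le C\big(N_G(4t)+|S|\big),\tag{4.3}$$
$$M(t)\le C\sqrt{t/s}\;M(s),\tag{4.4}$$
$$M(t)\le C\big(M(s)+N_G(4t)-N_G(s)\big).\tag{4.5}$$

**Proof.** Since $r_1\le2$, we have $d_1(2)=\Lambda$, which gives the first assertion. We shall also use
$$\sum_\varepsilon\min(\Lambda,\varepsilon y)/\sqrt\varepsilon\le C\sqrt{\Lambda y}\qquad(y>0).\tag{4.6}$$

The map $\pi$ of Lemma 3.1 does not increase distances. To see this, compose $\pi$ with the projection onto the path from $\pi(x)$ to $\pi(y)$. If this path has length $d$, we obtain a function with increment $d$ and, by (3.2), energy $d$. Hence $R(x,y)\ge d$.

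Removing a piece of length $\delta$ from both ends of every branch now shows that $\mathcal H_\delta(\Gamma)\ge\Lambda-4\delta|S|$. By Lemma 4.1(a), the set $\{r_t\le\varepsilon\}$ is covered by $2+2N_G(4t)$ balls of radius $8\varepsilon$. So $d_t(\varepsilon)\le C\varepsilon(N_G(4t)+|S|)$, and (4.6) gives (4.3).

Next let $D\ge1$ be a power of 2. Given $\varepsilon$, take $Q$ and $k$ from Lemma 4.2 with $\rho_0=256D\varepsilon$. Let $X$ be a maximal $8\varepsilon$-separated subset of $Q\cap\{r_t\le\varepsilon\}$. By subadditivity,
$$d_t(\varepsilon)\le d_s(\rho_0)+16\varepsilon|X|.$$
We have $|X|\le20Dk+2m$ for each of the following two choices:

- $\sqrt{t/s}\le D<2\sqrt{t/s}$ and $m=0$, by Lemma 4.1(c);
- $D=1$ and $m=N_G(4t)-N_G(s)$, by Lemma 4.1(b).

Since $d_t\le\Lambda$, in both cases
$$d_t(\varepsilon)\le d_s(256D\varepsilon)+CD\varepsilon\sum_{\rho\ge256D\varepsilon}\frac{d_s(\rho)}\rho+\min\big(\Lambda,C\varepsilon(D+m)\big).$$
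Divide by $\sqrt\varepsilon$ and sum over $\varepsilon$, using (4.6). The result is
$$\Theta(t)\le C\sqrt D\,\Theta(s)+C\sqrt{\Lambda(D+m)} .$$
The two choices give (4.4) and (4.5). □

## 5. Proof of theorems

**Proof of Theorem 2.3.** Put $t=t_r$ and take $S$ from Proposition 3.4. Since $P(t)\ge N(t)$, it is enough to find a subsequence with at least $c\Lambda(S)$ terms that is path-like from $t$, with constant $C$. We may assume that $2\le|S|\le4N(t)$.

We first claim that
$$M(t)\le CN(t),\qquad M(s')\le C\big(M(s)+N(s')-N(s)\big)\quad(s\le s'\le1).\tag{5.1}$$
For the first inequality, use (4.3) at $t/8B$ and then (4.4). The second follows from (4.4) if $s'\le8B^2s$. Otherwise, use (4.5) on $[Bs,s'/8B]$ and (4.4) on the two remaining intervals. By (2.2), an eigenvalue $\lambda_j\in(Bs,s'/2B]$ has $a_j\in(s,s']$.

Let $M^*(s)$ be the larger of $N(t)$ and $\sup_{t\le z\le s}M(z)$. On $[t,1]$ this function is nondecreasing, and it also satisfies (4.4) and (5.1).

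Select all terms $a_j\le t$. Then go through the later terms in order, and select $a_j$ if fewer than $M^*(a_j)$ terms have been selected so far. The counting function $Y$ of the selection satisfies $Y\le2M^*$ on $[t,1]$.

Given $s\ge t$, let $u$ be the largest rejected term not exceeding $s$, or let $u=t$ if there is none. Then $M^*(u)\le CY(u)$ and $Y(s)=Y(u)+N(s)-N(u)$. By (5.1), $M^*(s)\le CY(s)$.

Thus $Y$ is within a constant factor of $M^*$. By (4.4) the selection is path-like from $t$, and it has $Y(1)\ge cM(1)\ge c\Lambda(S)/2$ terms. □

For the converse we build a tree with weighted edges and vertices. It will be the reduced graph of $G$, in the sense of [1], with respect to a partition into expanders. We first choose the lengths of its edges.

**Lemma 5.1.** *Let $(a_j)$ be $A$-admissible. There are finite collections $\mathcal S_p$ of segments, indexed by the integers $p\le0$ and empty for all sufficiently negative $p$, with the following properties. The collection $\mathcal S_p$ arises from $\mathcal S_{p-1}$ by halving some segments and adding some new segments of a common length. Writing $m_p=|\mathcal S_p|$, and $|e|$ for the length of $e$:*

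(a) $N(4^{p-C})\le m_p\le N(4^p)$;

(b) $\sum_{e\in\mathcal S_p}1/|e|\le2n4^p$*, and the segments added at step $p$ have length at least $m_p/(n4^p)$;*

(c) *every $e\in\mathcal S_p$ has $|e|\le C2^{-p}$.*

**Proof.** Choose an integer $k\ge1$ with $2^k\ge A$, and a power $\kappa$ of 2 with $\kappa^2\ge8A(k+1)^2$. Put
$$N_p=N(4^p),\qquad\bar N_p=\frac{N_{p-k}+\dots+N_p}{k+1},\qquad\hat N_p=\lceil\bar N_p\rceil .$$
Then $\max(N_{p-k},N_p/(k+1))\le\hat N_p\le N_p$. Step $p$ is of one of two kinds.

- *Birth step*, if $\hat N_p>\kappa m_{p-1}$. Let $\ell$ be the least integer power of 2 with $\ell\ge\hat N_p/(n4^p)$. Halve all segments longer than $\ell$. Then add segments of length $\ell$ until there are $\hat N_p$ in all. The added segments and their descendants form a new *generation*.
- *Ordinary step*, otherwise. Order the segments by decreasing length, with older generations first in case of a tie. Halve the first $\min(m_{p-1},\hat N_p-m_{p-1})$ of them.

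We always have $\hat N_p/\kappa\le m_p\le\hat N_p$. Every step either doubles the number of segments or brings it to $\hat N_p$. This gives (a).

The sum in (b) grows by a factor of at most 4 in an ordinary step, and by at most $n4^p$ in a birth step. This gives (b) by induction.

It suffices to prove (c) for $p=0$, since a length is at most halved in each step. Among the longest segments of $\mathcal S_0$, choose one from the youngest possible generation, say the $i$th. Let $p_1<\dots<p_i$ be the birth steps of the first $i$ generations, and $\ell_1,\dots,\ell_i$ their initial lengths. These generations have total length at most
$$\Lambda:=\sum_{h\le i}\hat N_{p_h}\ell_h\le\frac2n\Sigma,\qquad\text{where }\ \Sigma=\sum_{h\le i}\hat q_{p_h}^{\,2},\quad\hat q_p=2^{-p}\hat N_p.$$

For $h<i$, let $u_h$ be the last step before $p_{h+1}$ with $m_{u_h}=\hat N_{u_h}$. Then $u_h\ge p_h$, and the steps strictly between $u_h$ and $p_{h+1}$ double the number of segments. Hence $\hat q_{u_h}<2\hat q_{p_{h+1}}/\kappa$. Apply (2.1) with $s_h=4^{p_h}$, with $t_h=4^{u_h}$ for $h<i$, and with $t_i=s_i$. By the choice of $\kappa$, we get $\Sigma\le\Sigma/2+AnP(4^{p_i})$. Thus
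$$\Lambda\le4AP(4^{p_i}).\tag{5.2}$$

Take a longest subsequence that is path-like from $4^{p_i}$, and let $Y_p$ count its terms not exceeding $4^p$. For $p\ge p_i$ put
$$\tilde Y_p=\min_{p_i\le u\le p}2^{p-u}Y_u.$$
Then $Y_p/A\le\tilde Y_p\le Y_p$. For $p>p_i$ we have $\tilde Y_p\le2\tilde Y_{p-1}$ and, since $2^k\ge A$, also $\tilde Y_{p-1}\ge Y_{\max(p_i,\,p-1-k)}$. Consequently
$$\tilde Y_p-\tilde Y_{p-1}\le N_p-N_{p-1-k}=(k+1)(\bar N_p-\bar N_{p-1}).$$
The numbers $Z_p=\tilde Y_p/(k+1)+\hat N_p-\bar N_p+1$ therefore satisfy
$$Z_p\le2Z_{p-1},\qquad Z_p-Z_{p-1}\le\hat N_p-\hat N_{p-1},\qquad Z_{p_i}\le2\hat N_{p_i},\qquad Z_0\ge c\Lambda.\tag{5.3}$$
The last inequality uses (5.2).

Let $b_p$ be the length of the ancestor in $\mathcal S_p$ of the chosen segment. *Every segment of a younger generation in $\mathcal S_p$ is shorter than $b_p$.* Indeed, all lengths are powers of 2, and a younger segment of length exactly $b_p$ is halved only if the ancestor is. So a younger segment that is once at least as long as the ancestor has such a descendant at every later step. This contradicts the choice of $i$.

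Put
$$D_p=\sum_{e\in\mathcal S_p,\ |e|\ge b_p}\Big(\frac{2|e|}{b_p}-1\Big),\qquad\Psi_p=b_p(Z_p+D_p).$$
Only the first $i$ generations contribute to $D_p$, so $b_pD_p\le2\Lambda$. In particular $\Psi_{p_i}\le4\Lambda$. Consider a step $p>p_i$, and write $b=b_{p-1}$. There are three cases.

(i) *The ancestor is not halved.* The step is ordinary, since otherwise the new segments would have length at least $b_p$. Some segment is not halved, so $m_p=\hat N_p$, and at least $\hat N_p-\hat N_{p-1}$ segments are halved. Each of them has length at least $b$, and halving it lowers $D$ by 1. By (5.3), $\Psi_p\le\Psi_{p-1}$.

(ii) *All segments of the first $i$ generations with length at least $b/2$ are halved.* Then $b_p=b/2$ and $D_p=2D_{p-1}$. Again $\Psi_p\le\Psi_{p-1}$.

(iii) *The ancestor is halved, but some segment described in* (ii) *is not.* As in (i), the step is ordinary and at least $\hat N_p-\hat N_{p-1}$ segments are halved. They all precede the unhalved segment, so they belong to the first $i$ generations and have length at least $b/2$. There are at most $2\Lambda/b$ of them. Hence $\Psi_p\le\frac12\Psi_{p-1}+3\Lambda$.

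It follows that $\Psi_0\le6\Lambda$. So $b_0\le6\Lambda/Z_0\le C$. □

Let $T$ be a metric tree with masses $\mu$ on its nodes. We write $\lambda_j(T)$ for the eigenvalues of $\mathcal E$ with respect to $\|f\|_\mu^2=\sum_x\mu(x)f(x)^2$, starting from $\lambda_0(T)=0$.

**Lemma 5.2.** *For each $p^*\le0$, the segments of $\mathcal S_{p^*}$ can be made the edges of a tree $T$ with node masses $\mu$ of total $4n$, in such a way that $\mu(x)\ge\frac12\sum_{e\ni x}1/|e|$ and*
$$4^{p-1}\le\lambda_j(T)\le4^{p+2}\qquad(m_{p-1}<j\le m_p,\ \ p\le p^*).$$

**Proof.** We grow metric trees $T_p$ with edge sets $\mathcal S_p$, starting from one node of mass $4n$. At time $p$, each edge $e$ holds the mass $4^{-p}/|e|$. The rest of the mass sits at the nodes, and by Lemma 5.1(b) it is at least $2n$. Step $p$ is carried out as follows.

- A halved edge passes half of its mass to each half.
- Any other edge gives $3/8$ of its mass to each endpoint.
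- A new segment is attached as a pendant edge to a node of $T_{p-1}$, and takes its mass from that node.

The last operation is possible. Each new edge needs mass at most $n/m_p$, and $T_{p-1}$ has at most $m_p$ nodes when segments are added. So the nodes can supply at least $2m_p-m_p$ new edges.

The nodes created at step $p$ have no mass at time $p$. After step $p^*$, each edge gives half of its mass to each endpoint. This defines $\mu$ on $T=T_{p^*}$.

Let $\Pi_p:T\to T_p$ be the nearest-point projection, and follow the mass from time $p$ to its final position. Mass sitting at a node $x$ ends in $\Pi_p^{-1}(x)$. Mass held by an edge $e$ ends in $\Pi_p^{-1}(e)$. The rules treat the two ends of an edge symmetrically, so at least a quarter of this mass ends over each of the two closed end quarters of $e$.

Given values $\varphi$ on the nodes of $T_p$, extend them as constants on the end quarters of the edges and linearly on the middle halves. Compose the result with $\Pi_p$, and call this function $f$. With $d(x)=\sum_{e\ni x}1/|e|$ computed in $T_p$, we have
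$$\mathcal E(f)\le4\sum_x d(x)\varphi(x)^2,\qquad\|f\|_\mu^2\ge4^{-p-1}\sum_x d(x)\varphi(x)^2 .$$
Since $T_p$ has $m_p+1$ nodes, $\lambda_{m_p}(T)\le4^{p+2}$.

Now let $f$ be linear on the edges of $T$ and vanish at the nodes of $T_{p-1}$. Let $f_h$ be its linear interpolant on $T_h$, composed with $\Pi_h$. These interpolants are orthogonal projections with respect to $\mathcal E$. So $g=f_h-f_{h-1}$ has $\mathcal E(g)\le\mathcal E(f)$.

The function $g$ vanishes at all nodes of $T_{h-1}$, and thus at an endpoint of every edge of $T_h$. The other nodes of $T_h$ have no mass at time $h$. Therefore
$$\|g\|_\mu^2\le\sum_{e\in\mathcal S_h}\frac{4^{-h}}{|e|}\max_eg^2=4^{-h}\mathcal E(g).$$
Summing the norms over $p\le h\le p^*$ gives $\|f\|_\mu\le2^{1-p}\mathcal E(f)^{1/2}$. We imposed $m_{p-1}+1$ conditions on $f$, so $\lambda_{m_{p-1}+1}(T)\ge4^{p-1}$. □

**Proof of Theorem 2.4.** By Lemma 5.1(b) and (c),
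$$\sum_{e\in\mathcal S_p}\big\lceil1/|e|\big\rceil\le2n4^p(1+C2^{-p}).$$
Choose $p^*$, depending only on $A$, for which the right side is at most $n/16$. Take $T$ and $\mu$ from Lemma 5.2. By Lemma 5.1(a), $\lambda_j(T)$ is within a factor $C$ of $a_j$ for $j\le m_{p^*}$, and $a_j\ge c$ for larger $j$.

Put $k_e=\lceil1/|e|\rceil$ and $k(x)=\sum_{e\ni x}k_e$. Then $k_e\le C/|e|$, $k(x)\le C\mu(x)$ and $\sum_x k(x)\le n/8$. Assign $2k(x)$ vertices to each node $x$. Distribute the rest of the $n$ vertices in proportion to $\mu$, rounding up or down. The resulting number $n_x$ is within a factor $C$ of $\mu(x)$.

For every $s\ge2$ there is a connected graph on $s$ vertices with maximum degree at most 3, with $\lambda_1\ge c$, and with at least $s/2$ vertices of degree at most 2. For small $s$ take a path. For large $s$ take a cubic expander [7] with between $s/8$ and $s/2$ vertices, and subdivide its edges as evenly as possible.

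Replace each node $x$ by such a graph on $n_x$ vertices. Replace each edge $e=xy$ by $k_e$ edges between the two graphs, using only vertices of degree at most 2 and using each at most once. We obtain a connected ordinary graph $G$ on $n$ vertices with maximum degree at most 3.

Functions that are constant on the expanders show that $\lambda_j\le C\lambda_j(T)$ for $j\le m_{p^*}$. Also $\lambda_j\le6$ for all $j$.

Conversely, let $f$ be a function on $G$, and let $\bar f(x)$ be its mean on the expander at $x$. The squared deviations of $f$ from these means sum to at most $C\mathcal E_G(f)$. Hence
$$\mathcal E_T(\bar f)\le C\mathcal E_G(f),\qquad\|f\|^2\le C\|\bar f\|_\mu^2+C\mathcal E_G(f).$$
By min-max, $1/\lambda_j\le C/\lambda_j(T)+C$ for $j\le m_{p^*}$, and $1/\lambda_j\le C$ for larger $j$. Thus every $\lambda_j$ is within a factor $C$ of $a_j$. □

## 6. The multiplicative cost of gaps

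**Theorem 6.1.** *Every $A$-admissible sequence satisfies, for $1\le k<n$,*
$$a_k\ge\frac{k^2}{A^4n^2}\prod_{j=k}^{n-2}\max\Big(1,\frac{a_{j+1}}{A^2a_j}\Big).\tag{6.1}$$
*For $k=1$ the product is at most $A^2n$. Both statements hold, with an absolute constant $A$, for $a_j=\min(\lambda_j,1)$ in every connected graph with edge weights at least 1.*

**Proof.** Suppose that $m$ of the ratios $a_{j+1}/a_j$ with $j\ge k$ exceed $A^2$, and let $\Pi$ be their product. The counting function of a subsequence is constant in these $m$ gaps. Applying Definition 2.1 on the $m+1$ remaining intervals gives
$$P(a_k)\le A^{m+1}N(a_k)/\sqrt{a_k\Pi}.$$
By (2.1) with $r=1$, we have $N(a_k)^2/a_k\le AnP(a_k)$. Since $N(a_k)\ge k$, (6.1) follows.

For $k=1$ the product in (6.1) is also at most $1/a_1$. Hence its square is at most $A^4n^2$. The last assertion follows from Theorem 2.3 with $B=1$. □

The following observation simplifies the verification of (2.1). Suppose that $[a_1,1]$ is divided into at most three intervals, on each of which $q(s)\le2q(t)$ whenever $t\le s$. Then every $q(s_i)$, except the first one in each interval, is at most $2q(t_{i-1})$. So it suffices to check that $q(s)^2\le CnP(t)$ for all $s\le t$.

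The next statement shows that, up to constants, (6.1) is the only obstruction to prescribing gaps above a given eigenvalue.

**Proposition 6.2.** *Let $1\le k<n$ and $0<x<1$. Let $(\alpha_i,\beta_i)$ be finitely many disjoint subintervals of $(x,1)$, and put $\Pi=\prod\beta_i/\alpha_i$. If $x\ge k^2\Pi/n^2$, then some connected ordinary graph on $n$ vertices, with maximum degree at most 3, has $x/C\le\lambda_k\le Cx$ and no eigenvalue in any interval $(C\alpha_i,\beta_i/C)$. The constant $C$ is absolute.*

**Proof.** Let $\nu$ be the continuous function on $[x,1]$ with $\nu(x)=k$ that is constant on the given intervals and proportional to $\sqrt t$ on each remaining interval. Then $\nu(1)=k/\sqrt{x\Pi}$, which lies between $k^2/(nx)$ and $n$.

Take the sequence with $a_1=x$ and $N(t)=\min(\lfloor\nu(t)\rfloor,n-1)$ on $[x,1)$, the remaining terms being 1. The terms below 1 are path-like from $x$ with constant 2, and there are at least $\nu(1)/2$ of them. Moreover, $q^2\le k^2/x$ on $[x,1)$, and $q(1)=P(1)=n-1$. The observation above applies to the intervals $[x,1)$ and $\{1\}$. So the sequence is admissible with an absolute constant, and Theorem 2.4 gives the graph. □

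**Example 6.3.** The order of magnitude of the counting function does not decide whether a sequence can be realized. Let $n=u^3$ with $u\ge2$. Let the sequence $a$ consist of $u^{-4}$ once, $u^{-2}$ repeated $u$ times, and ones. Obtain $a'$ by replacing $u$ of the ones with the numbers $(j/u)^2$, $1\le j\le u$. The two counting functions differ by a factor of at most 2 everywhere.

For $a'$ we have $q^2\le4nu$ below 1. The terms $u^{-4}$ and $(j/u)^2$ form a path-like subsequence, so $P(t)\ge u$ for $t\ge u^{-4}$. Apply the observation to $[u^{-4},u^{-2})$, $[u^{-2},1)$ and $\{1\}$. By Theorem 2.4, the sequence $a'$ is within an absolute factor of the spectrum of a graph of maximum degree at most 3.

On the other hand, if $a$ is $A$-admissible, then (6.1) with $k=1$ gives $A\ge u^{1/4}$. By Theorem 2.3, for each fixed $B$ and all large $u$, no connected graph with edge weights at least 1 satisfies (2.2) for $a$.
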